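# On the Role of Local Steps in Differentially Private Federated Learning, and the Optimality of Normalized Client Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), local steps are usually regarded as a way to save communication. We show that under differential privacy they also determine how many clients are needed, and that extra rounds cannot replace them. Suppose the client objectives are smooth and strongly convex with condition number $\kappa$, and that stateless clients take $E$ local steps per round. Under $\frac{\varepsilon^2}{2}$-concentrated privacy and in high dimension $d$, the number of clients needed to shrink the initial distance to the optimum by a factor $\alpha$, as long as it stays above a floor set by heterogeneity, is
$$\Theta\Big(\max\Big\{1,\frac{\sqrt\kappa}{E}\Big\}\frac{\sqrt{d\log(1/\alpha)}}{\varepsilon}\Big).$$
The upper bound is attained by averaging *normalized* client updates and assumes no bound on the gradients. The lower bound holds for every protocol whose broadcasts are private. It allows a trusted server, arbitrary messages and superpolynomially many rounds, and it applies even when all clients have the same minimizer. The case $E=1$ shows that DP-SGD, and every variant of it with private iterates, needs $\Omega(\sqrt\kappa)$ times as many samples as the best private algorithm for these problems.

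## 1 Introduction

In FL [MMR+17], a server wants to minimize
$$f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,$$
where only client $i$ has access to $f_i$. In each round the server broadcasts a model, the clients take $E$ local steps from it, and the server aggregates the results. In cross-device deployments the clients are *stateless*: they do not carry their progress from one round to the next [KM+21]. Without privacy, the choice of $E$ affects only the cost of training, because $E=1$ reaches any accuracy given enough rounds.

Under client-level differential privacy (DP), all rounds share one privacy budget, and this reasoning no longer applies. Das, Hashemi, Sanghavi and Dhillon [DHSD21] studied private FL on smooth convex objectives that need not be Lipschitz. Their error bound has one term for the initialization and one for heterogeneity. They asked whether local steps help under privacy, and showed under extra assumptions that local steps reduce the initialization term, by less than 9%. They also proposed `DP-NormFedAvg`, which normalizes the updates instead of clipping them, and argued that it has a better signal to noise ratio.

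Both conclusions come from comparing upper bounds. This leaves open whether local steps can achieve anything that a better algorithm with $E=1$ cannot, and whether some other way of processing the updates is better than normalization. We settle both questions, up to constants, for smooth and strongly convex clients. Our **contributions** are as follows.

**(a)** In Theorem 1, we show that `DP-NormFedAvg` with accelerated local steps reduces the initial distance by the factor $\exp(-\Omega(\min\{1,E^2/\kappa\}/\rho^2))$, where $\rho=\sqrt d/(n\varepsilon)$. The heterogeneity term does not grow with $E$.

**(b)** In Theorem 2, our main result, we show that *no stateless protocol has a better exponent*. Proposition 1 shows that the heterogeneity term is also optimal when $\rho\gtrsim1/\sqrt\kappa$. Together they determine the minimax error in that range (Corollary 1).

**(c)** As a consequence, private optimization with public iterates has a statistical cost of $\sqrt\kappa$ that no clipping rule, preconditioner or noise mechanism removes (Section 5.1). To our knowledge, this is the first lower bound on the number of clients in terms of the local computation per round.

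## 2 Preliminaries

Throughout, each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, and $\kappa:=L/\mu$. Such functions are never Lipschitz on $\mathbb R^d$. We write $w^*$ for the minimizer of $f$ and $w_0$ for the initial point.

**Definition 1 (Heterogeneity [DHSD21]).** Let $\Delta_i^*:=f_i(w^*)-\min_w f_i(w)$. The class $\mathcal P(D,\Delta)$ consists of the tuples $(f_1,\dots,f_n)$ with $\|w_0-w^*\|\le D$ and $\max_i\Delta_i^*\le\Delta$. We put $\tau:=\sqrt{2\Delta/\mu}$.

**Differential privacy.** Two tuples are neighbors if they differ in one function. Let $P$ and $P'$ be the output laws of a mechanism on two neighbors. The mechanism is $(\varepsilon,\delta)$-DP if $P(A)\le e^\varepsilon P'(A)+\delta$ for all neighbors and all events $A$. It is $\frac{\varepsilon^2}2$-zCDP [BS16] if the Rényi divergence of every order $\gamma>1$ between $P$ and $P'$ is at most $\gamma\varepsilon^2/2$. Privacy is required on all tuples of $\mu$-strongly convex, $L$-smooth functions. Accuracy is required only on $\mathcal P(D,\Delta)$.

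**Definition 2 (Stateless protocol).** A protocol with $K$ rounds, $E$ local steps and width $m$ works as follows.

1. In round $k$, the server publishes an *instruction* $\pi_k$, which assigns a routine to every client.
2. A routine has $E$ steps. In each step it chooses $m$ points and receives the values and gradients of $f_i$ there. The points may depend on fresh private coins and on the earlier answers of the same round.
3. The server receives all coins, queries and answers. It is trusted, and has unlimited secret memory, randomness and computing power.
4. After round $K$, the server publishes $\hat w$.

The protocol is private if its *transcript* $T=(\pi_1,\dots,\pi_K,\hat w)$ is private.

Since the server sees everything the clients see, it can carry out any clipping, compression, noise addition or secret subsampling on their behalf. We take the routines and the server to be defined on all sequences of answers, extending them arbitrarily if necessary.

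**Definition 3 (A key quantity).** We write $\rho:=\sqrt d/(n\varepsilon)$. This is the zCDP counterpart of the quantity used in [DHSD21].

**Notation.** The norm is Euclidean. We put $\mathrm{norm}(u):=u/\|u\|$ and $\mathrm{norm}(0):=0$. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized. All proofs are deferred to the Appendix.

## 3 Related Work

**Private optimization without Lipschitzness.** For Lipschitz convex losses, noisy gradient descent is already minimax optimal up to logarithms [BST14], so that setting leaves no room for a gap like ours. Clipping without a uniform Lipschitz bound is analyzed in [DHSD21, DKX+23, ALT24]. Asi, Chadha, Cheng and Duchi [ACCD22] obtain nearly exponential improvements in private sample complexity under interpolation and quadratic growth. Statistical limits of private FL are studied in [APP26]. The lower bounds in these works do not depend on the number of local steps.

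**Local steps and oracle lower bounds.** Lower bounds for non-private distributed optimization limit the progress made in a given number of rounds [AS15, WBSS21]. Local updates are also known to improve the conditioning of the problem seen by the server, at the price of bias [CK21, Wan26]. The work closest to our lower bound is that of Menart and Nikolov [MN25], who use the idea that a private oracle slows the discovery of hidden vectors. They bound the running time, while we bound the number of clients with almost no limit on running time.

Our construction uses Nemirovski's maximum of shifted linear functions [Nem94] and the local smoothing of [GN15, DG20]. Our privacy argument is a tracing attack in the style of [BUV14, DSS+15, CWZ23]. The new parts are a multiscale instance that hides a common minimizer from each of its own clients, and an attack that is stopped smoothly at the first informative broadcast.

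**Normalized methods.** Normalized steps with geometrically decreasing lengths are classical [Gof77]. Normalization as a means of bounding sensitivity is studied in [DHSD21, BWZK23, SKR25]. With exact local minimization, our algorithm becomes a subgradient method for the geometric median of the client optima, a problem treated privately in [HSU24]. Our local solver is the similar triangles method of Gasnikov and Nesterov [GN18].

## 4 Convergence of `DP-NormFedAvg` with Accelerated Local Steps

Algorithm 1 differs from the method of [DHSD21] in three ways: the local steps are accelerated, the server step size decays geometrically, and the last iterate is returned. All clients take part in every round. Given $D$ and a target $\alpha\in(0,1)$, set
$$\chi:=\tfrac13\min\Big\{1,\frac E{\sqrt\kappa}\Big\},\qquad K:=\Big\lceil\frac{32\log(2/\alpha)}{\chi^2}\Big\rceil,\qquad \sigma^2:=\frac{4K}{n^2\varepsilon^2},$$
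$$R_k:=2D\Big(1-\frac{\chi^2}{32}\Big)^k,\qquad \beta_k:=\frac{\chi R_k}8,\qquad A_t:=\frac{t(t+1)}{4L}.$$

> **Algorithm 1.** For $k=0,\dots,K-1$:
>
> 1. The server broadcasts $w_k$.
> 2. Client $i$ sets $x_0=\bar x_0=w_k$ and computes, for $t=0,\dots,E-1$,
> $$q_t=\frac{t\bar x_t+2x_t}{t+2},\qquad x_{t+1}=\frac{(1+\mu A_t)x_t+(A_{t+1}-A_t)\big(\mu q_t-\nabla f_i(q_t)\big)}{1+\mu A_{t+1}},\qquad \bar x_{t+1}=\frac{t\bar x_t+2x_{t+1}}{t+2}.$$
> 3. Client $i$ contributes $g_k^{(i)}=\mathrm{norm}(w_k-x_E)$.
> 4. The server sets $w_{k+1}=w_k-\beta_k\big(\frac1n\sum_i g_k^{(i)}+\zeta_k\big)$, where $\zeta_k\sim\mathcal N(0,\sigma^2I_d)$.
>
> Return $\hat w=w_K$.

The server needs only the noisy average in step 4, so secure aggregation with noise added by the clients suffices.

**Theorem 1 (Convergence of Algorithm 1).** *The sequence $(w_0,\dots,w_K)$ is $\frac{\varepsilon^2}2$-zCDP. Suppose that*
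$$n\ge35\max\Big\{1,\frac{\sqrt\kappa}E\Big\}\frac{\sqrt{d\log(2/\alpha)}}{\varepsilon}.$$
*Then for every $\Delta\ge0$ and every instance in $\mathcal P(D,\Delta)$, with probability at least $1-(K+1)e^{-d}$,*
$$\|\hat w-w^*\|\le\max\{\alpha D,\,4\tau\}.$$

For $\varepsilon\le1$ and $\delta\le1/e$, replacing $\varepsilon$ by $\varepsilon/(2\sqrt{\log(1/\delta)})$ gives $(\varepsilon,\delta)$-DP (Fact 1). The theorem has three implications.

**(a) No threshold to tune.** The algorithm needs no bound on the gradients and no knowledge of $\Delta$. An overestimate of $D$ enters the number of clients only through $\sqrt{\log(2/\alpha)}$.

**(b) Initialization and heterogeneity.** Solving for $\alpha$ shows that the initialization contributes
$$2D\exp\Big(-\frac{\min\{1,E^2/\kappa\}}{1225\rho^2}\Big).$$
The bound of [DHSD21], which covers the larger class of convex objectives, decreases only linearly in $\rho$.

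If $\Delta$ is known, a second phase can refine the result. Put $R=\max\{\alpha D,4\tau\}$. On the success event, the ball of radius $R$ around $\hat w$ contains $w^*$, and each $f_i$ is $3LR$-Lipschitz on it because $\|\nabla f_i(w^*)\|\le\sqrt{2L\Delta}\le L\tau$. Any private method for Lipschitz losses can then be run on that ball.

**(c) Local steps.** Up to $E=\sqrt\kappa$, doubling $E$ has the same effect on the guarantee as doubling $n$ or $\varepsilon$. The floor $4\tau$ is the same for all $E$, so this bound has no trade-off between initialization and heterogeneity.

## 5 A Lower Bound for All Stateless Protocols

**Theorem 2 (Local steps are necessary).** *Let $\varepsilon\in(0,1]$ and $\alpha\in(0,1/4]$. Consider a protocol with $n$ clients, $K$ rounds, $E$ local steps and width $m$, in dimension*
$$d\ge C\kappa E\big(E\log(1/\alpha)+\log(nKm)\big).\tag{1}$$
*Suppose that $\|\hat w-w^*\|\le\alpha D$ with probability at least $1/2$ on every instance in $\mathcal P(D,0)$. Suppose also that one of the following holds:*

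*(i) the protocol is $\frac{\varepsilon^2}2$-zCDP;*

*(ii) the protocol is $(\varepsilon,\delta)$-DP with $\delta\le10^{-4}\min\big\{n^{-2},\frac{\varepsilon^2}{d\log(1/\alpha)}\big\}$, and $E\le\sqrt\kappa/1500$.*

*Then*
$$n\ge c\max\Big\{1,\frac{\sqrt\kappa}E\Big\}\frac{\sqrt{d\log(1/\alpha)}}\varepsilon.$$

Condition (1) allows $K$ and $m$ to be exponential in $d/(\kappa E)$. The next result shows that, with few clients, no amount of local computation removes the floor in Theorem 1.

**Proposition 1 (The heterogeneity floor).** *Let $\kappa\ge4$, $\varepsilon\le1$, $\Delta>0$ and $d\ge C\kappa\log(2n)$. Suppose that an $\frac{\varepsilon^2}2$-zCDP algorithm with unrestricted access to the $f_i$ achieves $\|\hat w-w^*\|\le\min\{D,\tau\}/10$ with probability at least $1/2$ on every instance in $\mathcal P(D,\Delta)$. Then $\rho\le2000/\sqrt\kappa$.*

### 5.1 Comparison of the Upper and Lower Bounds

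**Corollary 1.** *Fix $\kappa\ge4$, $E$ and $\varepsilon\le1$. Consider $\frac{\varepsilon^2}2$-zCDP protocols with $E$ local steps and $Km\le e^{\sqrt d}$ that must succeed with probability at least $1/2$.*

*(i) For fixed $\alpha\le1/4$ and all large $d$, the least number of clients that allows error $\alpha D$ on $\mathcal P(D,0)$ is*
$$\Theta\big(\max\{1,\sqrt\kappa/E\}\sqrt{d\log(1/\alpha)}/\varepsilon\big).$$

*(ii) Fix $\rho>2000/\sqrt\kappa$ and put $\lambda:=\min\{1,E^2/\kappa\}/\rho^2$. For all large $d$, the least achievable error on $\mathcal P(D,\Delta)$ lies between*
$$c\big(De^{-C\lambda}+\min\{D,\tau\}\big)\quad\text{and}\quad C\big(De^{-c\lambda}+\min\{D,\tau\}\big).$$

For example, let $\Delta=0$ and let $\rho$ be a large constant multiple of $1/\sqrt\kappa$. No protocol with $E=1$ achieves error $D/4$, while Algorithm 1 with $E=\lceil\sqrt\kappa\rceil$ achieves error $De^{-\Omega(\kappa)}$.

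**Remark 1 (Centralized training).** Regard each training example as a client. The case $E=1$ then contains every first-order method whose sequence of query points is private. This includes DP-SGD with any clipping rule, momentum, preconditioning, gradient differences, error feedback or correlated noise, provided that its privacy guarantee covers all iterates. The proof uses only that functions which agree near a query point give the same answer, so per-example Hessians may be supplied as well. All these methods need $\Omega(\sqrt\kappa)$ times as many samples as Algorithm 1 with $E=\lceil\sqrt\kappa\rceil$. Methods that protect only their final output are not covered.

**Remark 2 (Client memory).** Suppose each client may keep $S$ secret bits between rounds. It can instead run all $2^S$ possible routines in parallel and let the server track its state. This multiplies $m$ by $2^S$, so Theorem 2 extends to $S\le cd/(\kappa E)$. Some restriction is needed, because a client with unlimited memory can spread one long local run over many rounds.

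### 5.2 Intuitive Explanation of why Local Steps Replace Clients

After normalization, the signal in a client's message is the cosine of the angle between its update and $w_k-w^*$. One gradient guarantees a cosine of order $1/\sqrt\kappa$, and $E\le\sqrt\kappa$ accelerated steps guarantee $E/\sqrt\kappa$. This holds for each client separately, whatever the length of its update, so the lengths can be discarded. Halving the distance uses a fraction of about $\rho^2/\chi^2$ of the privacy budget, which gives Theorem 1.

In the hard instance, each client's function covers the common minimizer with $E$ pieces. Each piece carries a very noisy copy of the direction to the minimizer, and each local step uncovers at most one piece. The noise is specific to the client, so a private broadcast cannot tell it where it stopped in the previous round. Every round therefore reveals the same $E$ noisy copies, until the server has learned the direction. Learning it is a private mean estimation problem that needs about $\sqrt{d\kappa}/(E\varepsilon)$ clients. Nesting this construction at $\log(1/\alpha)$ scales gives Theorem 2.

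## 6 Conclusion

For smooth and strongly convex objectives, we determined the rate at which local steps can be exchanged for clients in private FL, and showed that averaging normalized updates attains it.

Several questions remain. Under $(\varepsilon,\delta)$-DP our bounds differ by a factor $\sqrt{\log(1/\delta)}$. We do not know the answer in dimensions below (1), or for client memory between $d/(\kappa E)$ and $d$ bits. It would also be useful to have a matching theory when only the average $f$ is strongly convex.

# Appendix

## A Proof of Theorem 1

The average of the $g_k^{(i)}$ has sensitivity $2/n$. By Fact 1 each round is $\frac{\varepsilon^2}{2K}$-zCDP, and privacy follows by composition. Since $K\le297\max\{1,\kappa/E^2\}\log(2/\alpha)$, the assumption on $n$ gives $\sigma^2d\le1$.

Put $\bar R_k:=\max\{R_k,4\tau\}$ and $X_k:=\|w_k-w^*\|/\bar R_k$, so that $X_0\le1/2$. Fix $k$, condition on the past, and let $b:=\beta_k/\bar R_k$. Then $b\le\chi/8\le1/24$. As $R_k-R_{k+1}=\chi\beta_k/4$, we have $\bar R_{k+1}\ge(1-b\chi/4)\bar R_k$. Hence
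$$X_{k+1}\le Y:=\frac{\|w_{k+1}-w^*\|}{(1-b\chi/4)\bar R_k}.$$
The variable $Y$ is a $(1.01b/\sqrt d)$-Lipschitz function of the standard Gaussian $\zeta_k/\sigma$. By Fact 2,
$$\mathbb E e^{4dY}\le\exp\big(4d\,\mathbb EY+8.2\,db^2\big).\tag{2}$$

**Case 1: $1/2\le X_k\le1$.** Here $\|w_k-w^*\|\ge2\tau$, so Lemma 1 applies to every client. The average of the $g_k^{(i)}$ has norm at most one, and $\sigma^2d\le1$. Therefore
$$\Big(1-\frac{b\chi}4\Big)\mathbb EY\le\sqrt{X_k^2-2b\chi X_k+2b^2}\le X_k-b\chi+2b^2\le X_k-\tfrac34b\chi.$$
As $X_k\le1$, this gives $\mathbb EY\le X_k-b\chi/2$. Since $8.2b^2\le2b\chi$, the right side of (2) is at most $e^{4dX_k}$.

**Case 2: $X_k<1/2$.** Here $\mathbb EY\le1.01(1/2+2b)\le0.6$, and the right side of (2) is at most $e^{3d}$.

Let $k^*$ be the first index with $X_k>1$. The two cases give $\mathbb E\exp(4dX_{\min\{K,k^*\}})\le(K+1)e^{3d}$. By Markov's inequality, $\mathbb P(k^*\le K)\le(K+1)e^{-d}$. Outside this event $X_K\le1$, and the claim follows from $R_K\le\alpha D$. ∎

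## B Proof of Theorem 2

By translation, assume $w_0=0$.

### B.1 The case $E>\sqrt\kappa/1500$

Only alternative (i) is possible here. Choose a $3\alpha D$-separated set of at least $(3\alpha)^{-d}$ points $\theta$ in the ball of radius $D$. For each $\theta$, give every client the function $\frac\mu2\|w-\theta\|^2$. By Fact 1, the KL divergence between any two of the resulting output laws is at most $n^2\varepsilon^2/2$. The output identifies $\theta$ with probability at least $1/2$, so Fano's inequality gives
$$n^2\varepsilon^2\ge d\log\frac1{3\alpha}-\log4\ge\frac d{10}\log\frac1\alpha,$$
where we used $d\ge10$ and $\alpha\le1/4$. This suffices because $\max\{1,\sqrt\kappa/E\}\le1500$.

From now on $E\le\sqrt\kappa/1500$. Under alternative (i) we set $\delta:=0$.

### B.2 The hard instance

Put
$$J:=1+\Big\lfloor\log_{100}\frac1{4\alpha}\Big\rfloor,\quad r_j:=\frac D2100^{-(j-1)},\quad s^2:=\frac\kappa{500E},\quad c_l:=0.4-\frac l{10E},\quad \eta:=e^{-d/(72\kappa E)}.$$
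Then $J\le\log(1/\alpha)\le6J$, $\alpha D\le r_J/2$, $s^2\ge4500E$ and $e^{-d/80000}\le\eta$. By (1),
$$d\ge72\kappa JE^2\qquad\text{and}\qquad\eta\le(e\,nKmJE)^{-C/72}.\tag{3}$$

Draw vectors $v_j$ and $z^{(i)}_{j,l}$ independently from $\mathcal N(0,I_d/d)$, for $j\in[J]$, $l\in[E]$ and $i\in[n]$. Write $V=(v_1,\dots,v_J)$, and write $z^{(i)}$ for the collection of client $i$'s noise vectors. Define
$$\theta_0:=0,\qquad\theta_j:=\theta_{j-1}+r_jv_j,\qquad x_j(w):=\frac{w-\theta_{j-1}}{r_j},\qquad y^{(i)}_{j,l}:=v_j+sz^{(i)}_{j,l}.$$
We omit the index $i$ when discussing one client. The *pieces* of level $j$ are
$$P_{j,l}(w):=r_j^2\Big[\tfrac12\|x\|^2+\tfrac12+c_l(1+\|x\|)-2\langle y_{j,l},x\rangle\Big],\qquad x=x_j(w).$$
They depend on $v_j$ only through the vectors $y_{j,l}$. Expanding $\|x-v_j\|^2$ gives
$$P_{j,l}(w)-\tfrac12\|w-\theta_j\|^2=r_j^2\Big[\frac{1-\|v_j\|^2}2+c_l(1+\|x\|)-\langle v_j,x\rangle-2s\langle z_{j,l},x\rangle\Big].\tag{4}$$
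The client's objective is $f_i:=\mathcal Mh$, where
$$h(w):=\max\Big\{\tfrac12\|w-\theta_J\|^2,\ \max_{j,l}P_{j,l}(w)\Big\},\qquad \mathcal Mh(w):=\frac L{\kappa-1}\min_p\Big\{h(p)+\frac{\kappa-1}2\|p-w\|^2\Big\}.$$
The function $h$ is 1-strongly convex. By Fact 3, $f_i$ is $\mu$-strongly convex and $L$-smooth for every value of the random vectors.

Call $V$ *typical* if $|\|v_j\|^2-1|\le0.01$ for all $j$. By Fact 2, this fails with probability at most $2J\eta$. For typical $V$,
$$\|v_j\|\le1.005,\qquad\|\theta_{j'}-\theta_j\|\le0.011r_j\quad(j'\ge j\ge1),\qquad\|\theta_J\|\le D.\tag{5}$$
By Lemma 2, with probability at least $1-2J\eta-nJE\eta$ the instance belongs to $\mathcal P(D,0)$ and has $w^*=\theta_J$. Hence, by (3), the event
$$\mathcal S:=\{\|\hat w-\theta_J\|\le\alpha D\}$$
has probability at least $0.49$.

If $\mathcal S$ holds and $V$ is typical, then $\|x_j(\hat w)-v_j\|\le0.511$ for every $j$. Consequently
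$$\langle\mathrm{norm}(x_j(\hat w)),v_j\rangle\ge0.2\qquad\text{for every }j.\tag{6}$$

### B.3 An ideal execution for each level

Fix a level $j$ throughout B.3 and B.4. For $t\in[E]$, let $h_{j,t}$ be the maximum of $P_{j,1},\dots,P_{j,t}$ and of all pieces of levels $1,\dots,j-1$. The *ideal oracle* answers a query $w$ made in local step $t$ according to $\mathcal Mh_{j,t}$.

Let $p$ be the minimizer in the definition of $\mathcal Mh_{j,t}(w)$. We call $\mathrm{norm}(x_j(p))$ the *direction* of the query. Here and below, a zero direction is replaced by a fixed unit vector.

The *ideal execution* runs the protocol with ideal oracles, using the same random vectors and coins as the real execution. Its transcript depends on $v_j$ and the noise of level $j$ only through the vectors $y^{(i)}_{j,l}$. We make no privacy claim about it.

To each instruction $\pi$ we associate a probability measure $\nu_\pi$ on the unit sphere, by the following experiment.

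1. Create a *dummy client* with fresh noise. Its levels $1,\dots,j-1$ are built as usual, but at level $j$ it has $y_{j,l}=sz_{j,l}$.
2. Run on it, with the ideal oracle, the routine that $\pi$ assigns to a uniformly random client.
3. Return the direction of a uniformly random one of its $Em$ queries.

The measure $\nu_\pi$ depends only on $\pi$ and $v_1,\dots,v_{j-1}$. For any probability measure $\nu$ on the unit sphere, define
$$a_\nu(v):=\int\exp\Big(\frac d{100}\big(\langle u,v\rangle-0.1\big)\Big)\,\nu(du).\tag{7}$$
Call $\pi$ *informative* if $a_{\nu_\pi}(v_j)\ge e^{d/2000}$.

Say that client $i$ *escapes* under $\pi$ if its routine, run with the ideal oracle, receives an answer that differs from the answer of $f_i$ at the same point. Let $\phi_i(\pi,V,z^{(i)})$ be the probability of this over the routine's coins. Lemma 3 states that, for fixed typical $V$ and fixed uninformative $\pi$,
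$$\mathbb E_{z^{(i)}}\phi_i(\pi,V,z^{(i)})\le p_0:=3nJE^2m\eta.\tag{8}$$

The real instructions depend on $z^{(i)}$, and we use privacy to control this dependence. Let $\mathcal A_i$ be the event that $V$ is typical and some uninformative $\pi_k$ has $\phi_i(\pi_k,V,z^{(i)})>\sqrt{p_0}$. If the transcript is generated with an independent copy of $z^{(i)}$, then (8) and Markov's inequality bound the probability of $\mathcal A_i$ by $K\sqrt{p_0}$. By Lemma 4(i), its real probability is at most $3Kp_0^{1/4}+\delta$.

Since the coins are fresh, the probability that client $i$ escapes in some round with $\phi_i\le\sqrt{p_0}$ is at most $K\sqrt{p_0}$.

Let $\mathcal B$ be the event that $V$ is not typical, or that some client escapes under an uninformative real instruction. By (3) and the assumption on $\delta$,
$$\mathbb P(\mathcal B)\le2J\eta+4nKp_0^{1/4}+n\delta\le\frac{2\cdot10^{-4}}n.\tag{9}$$

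### B.4 Accuracy forces a correlation at every level

Given a transcript, let $\nu_k:=\nu_{\pi_k}$ for $k\le K$, and let $\nu_{K+1}$ be the point mass at the direction of $x_j(\hat w)$. With $a_k:=a_{\nu_k}$ and $\Pi_0:=1$, define
$$\Pi_k(v):=\prod_{k'\le k}(1+a_{k'}(v)),\qquad\Xi(v):=\frac{100}d\sum_{k=1}^{K+1}\frac{\nabla a_k(v)}{\Pi_k(v)},\qquad\omega(v):=1-\frac1{\Pi_{K+1}(v)}.\tag{10}$$
The denominators suppress all terms after the first informative instruction.

Let $\Xi_j$ be the value of $\Xi(v_j)$ for the real transcript. Let $\Xi_j'$ and $\omega_j'$ be the values of $\Xi(v_j)$ and $\omega(v_j)$ for the ideal transcript. Both vectors have norm at most one, by Lemma 5(i). Outside $\mathcal B$ there are two cases.

**Case 1: no client ever escapes.** The two transcripts coincide, so $\Xi_j=\Xi_j'$. On $\mathcal S$, (6) gives $a_{K+1}(v_j)\ge e^{d/1000}$, and hence $\omega'_j\ge1-\eta$.

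**Case 2: the first escape occurs in round $k$.** The two transcripts share $\pi_1,\dots,\pi_k$, and $\pi_k$ is informative. Thus $1/\Pi_k(v_j)\le\eta$. It follows that $\omega_j'\ge1-\eta$, and Lemma 5(i) gives $\|\Xi_j-\Xi_j'\|\le2\eta$.

Together with (9) and $\mathbb P(\mathcal S)\ge0.49$, the two cases yield
$$\mathbb E\omega_j'\ge0.45,\qquad\mathbb E\|\Xi_j-\Xi_j'\|^2\le4\eta^2+4\mathbb P(\mathcal B)\le\frac{10^{-3}}n.$$
Let $Z_j:=\sum_{i,l}z^{(i)}_{j,l}$, so that $\mathbb E\|Z_j\|^2=nE$. Lemma 5(ii) applies to the ideal execution and gives
$$\mathbb E\langle\Xi_j',Z_j\rangle\ge s\big(0.03\cdot0.45-(K+1)\eta\big)\ge0.013s.$$
By Cauchy–Schwarz, replacing $\Xi_j'$ with $\Xi_j$ changes the left side by at most $\sqrt{10^{-3}E}\le0.001s$. Therefore
$$\mathbb E\langle\Xi_j,Z_j\rangle\ge s/100.\tag{11}$$

### B.5 Privacy limits the total correlation

Each of $\Xi_1,\dots,\Xi_J$ is a function of $V$ and of the same real transcript. Summing (11) over $j$, and applying Lemma 4(ii) to each client, we get
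$$\frac{Js}{100}\le\sum_{i=1}^n\mathbb E\sum_{j,l}\langle\Xi_j,z^{(i)}_{j,l}\rangle\le2n\varepsilon\sqrt{\frac{JE}d}.$$
Substituting $s^2=\kappa/(500E)$ and $J\ge\frac16\log(1/\alpha)$ gives
$$n\varepsilon\ge\frac1{11000}\cdot\frac{\sqrt\kappa}E\sqrt{d\log(1/\alpha)}.\qquad∎$$

## C Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $s^2:=\min\{\kappa,n\}/100$. Draw $v,z_1,\dots,z_n$ independently from $\mathcal N(0,I_d/d)$. Put $y_i:=v+sz_i$ and $\bar y:=\frac1n\sum_iy_i$, and let $\tilde y_i$ be the projection of $y_i$ onto the ball of radius $\sqrt{\kappa-1}$.

Let $\psi(t)$ equal $5/2-t$ for $t\le2$, $(3-t)^2/2$ for $2\le t\le3$, and $0$ for $t\ge3$. With $r:=\min\{D,\tau\}/3$, define
$$f_i(w):=\mu r^2\Big[\tfrac12\|w/r\|^2+\psi(\langle\tilde y_i,w/r\rangle)\Big].$$
Each $f_i$ is nonnegative, $\mu$-strongly convex and $L$-smooth.

The vector $z_i$ is independent of $\bar y-sz_i/n$. By Fact 2 and the assumption on $d$, with probability at least $0.99$ the following hold for all $i$:
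$$|\|v\|^2-1|\le0.01,\qquad\|z_i\|\le2,\qquad\|\bar y-v\|\le0.2,\qquad s|\langle z_i,\bar y-sz_i/n\rangle|\le0.5.$$
On this event $\tilde y_i=y_i$, and
$$\langle y_i,\bar y\rangle=\langle v,\bar y\rangle+s\langle z_i,\bar y-sz_i/n\rangle+s^2\|z_i\|^2/n\in[0,2].$$
So $\nabla f(r\bar y)=0$ and $\Delta_i^*\le f_i(r\bar y)\le4\mu r^2\le\Delta$. The instance therefore lies in $\mathcal P(D,\Delta)$, with $w^*=r\bar y$.

With probability at least $0.49$ we thus have $\|\hat w/r-v\|\le0.5$ and $\langle\mathrm{norm}(\hat w),v\rangle\ge0.2$. Apply Lemma 5(ii) with $K=0$ and $\nu_1$ the point mass at the direction of $\hat w$. Then apply Lemma 4(ii) with $J=E=1$. This gives $s/100\le2n\varepsilon/\sqrt d$, that is,
$$n\varepsilon\ge\sqrt{d\min\{\kappa,n\}}/2000.$$
If $n<\kappa$, this forces $n\ge d/2000^2$, contradicting $d\ge C\kappa\log(2n)$. Hence $n\varepsilon\ge\sqrt{d\kappa}/2000$. ∎

**Proof of Corollary 1.** Only values $n=O(\sqrt d)$ need to be considered, so (1) holds for large $d$. The number of rounds of Algorithm 1 does not depend on $d$. Part (i) now follows from Theorems 1 and 2.

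For the upper bound in (ii), apply Theorem 1 with $\alpha=2e^{-\lambda/1225}$, and return $w_0$ instead if $\alpha\ge1$ or $\tau>D$. For the lower bound, Theorem 2 rules out error $De^{-C\lambda}/4$ for a suitable $C$, and Proposition 1 rules out error $\min\{D,\tau\}/10$ when $\Delta>0$. ∎

## D Lemmas and Facts Used in the Proofs

**Lemma 1 (Alignment of a normalized update).** *In Algorithm 1, if $\|w_k-w^*\|\ge2\tau$, then $\langle g_k^{(i)},w_k-w^*\rangle\ge\chi\|w_k-w^*\|$.*

*Proof.* Fix $t$ and put $a:=A_{t+1}-A_t=(t+1)/(2L)$. Then $La^2\le A_{t+1}$ and $\bar x_{t+1}-q_t=\frac a{A_{t+1}}(x_{t+1}-x_t)$. Define
$$\ell(x):=f_i(q_t)+\langle\nabla f_i(q_t),x-q_t\rangle,\qquad\Psi(x):=a\Big(\ell(x)+\frac\mu2\|x-q_t\|^2\Big)+\frac{1+\mu A_t}2\|x-x_t\|^2.$$
The function $\Psi$ is quadratic, with Hessian $(1+\mu A_{t+1})I$ and minimizer $x_{t+1}$. By smoothness and convexity,
$$A_{t+1}f_i(\bar x_{t+1})\le A_t\ell(\bar x_t)+a\ell(x_{t+1})+\tfrac12\|x_{t+1}-x_t\|^2\le A_tf_i(\bar x_t)+\Psi(x_{t+1}).$$
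Moreover, $\Psi(x_{t+1})=\Psi(w^*)-\frac{1+\mu A_{t+1}}2\|x_{t+1}-w^*\|^2$. By strong convexity, $\Psi(w^*)\le af_i(w^*)+\frac{1+\mu A_t}2\|x_t-w^*\|^2$. Summing over $t$ gives
$$2A_E\big(f_i(\bar x_E)-f_i(w^*)\big)+(1+\mu A_E)\|x_E-w^*\|^2\le\|w_k-w^*\|^2.$$

Put $\gamma:=\mu A_E\ge E^2/(4\kappa)$ and $R:=\|w_k-w^*\|$. The first term above is at least $-2A_E\Delta=-\gamma\tau^2\ge-\gamma R^2/4$. Hence
$$\|x_E-w^*\|^2\le\frac{1+\gamma/4}{1+\gamma}R^2\le(1-\chi^2)R^2.$$
With $u:=w_k-x_E$, this reads $2\langle u,w_k-w^*\rangle\ge\chi^2R^2+\|u\|^2$. The right side is at least $2\chi R\|u\|$, and $u\ne0$ unless $R=0$. ∎

Lemmas 2 and 3 use the following consequence of Fact 2 and (3). Let $z\sim\mathcal N(0,I_d/d)$ be independent of a subspace $W$ of dimension at most $2JE$. With probability at least $1-\eta$, the projection $z_W$ of $z$ onto $W$ has norm at most $1/(3\sqrt{\kappa E})$, and hence
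$$2s\|z_W\|\le\frac1{30E}.\tag{12}$$

**Lemma 2 (Common minimizer).** *Given a typical $V$, with probability at least $1-nJE\eta$ every $f_i$ is minimized at $\theta_J$.*

*Proof.* Let $x=x_j(\theta_J)$. By (5), $\|x-v_j\|\le0.011$, so $\|x\|\le1.016$ and $\langle v_j,x\rangle\ge0.978$. Apply (12) to each $z^{(i)}_{j,l}$ with $W=\mathrm{span}(x)$. Then (4) gives
$$r_j^{-2}P_{j,l}(\theta_J)\le0.001+0.005+0.4\cdot2.016-0.978+0.034<0.$$
Thus $h(\theta_J)=0$, while $h\ge0$ everywhere. By Fact 3, $\theta_J$ also minimizes $f_i$. ∎

**Lemma 3 (Escapes are rare).** *Inequality (8) holds.*

*Proof.* Fix a typical $V$ and an uninformative $\pi$, and run client $i$'s routine with the ideal oracle. We exclude two unlikely events and then show that the client does not escape.

*Step 1: directions.* By Markov's inequality, $\nu_\pi\{u:\langle u,v_j\rangle\ge0.2\}\le e^{-d/2000}$. So a dummy client running the routine of client $i$ produces such a direction with probability at most $nEm\,e^{-d/2000}$.

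The likelihood ratio of the true vectors $(y_{j,l})_l$ with respect to the dummy ones has second moment $\exp(Ed\|v_j\|^2/s^2)\le e^{d/4000}$. By Cauchy–Schwarz, the true client produces such a direction with probability at most $nEm\,e^{-d/8000}\le nEm\eta$. Assume that it does not.

*Step 2: unseen noise.* Consider a query $w$ in step $t$.Call a noise vector *unseen* if it is $z_{j,l}$ with $l\ge t$, or if it belongs to a level $j'>j$. The query is determined by the coins and the remaining noise vectors.

For an unseen $z$, let $W(z)$ be the span of $w$, of $v_1,\dots,v_J$, and of all the client's noise vectors other than $z$. This subspace is independent of $z$ and has dimension at most $2JE$. Assume that (12) holds for all these pairs $(z,W(z))$, and that $\|z_{j,l}\|\le2$ for all $l$. The events excluded in Steps 1 and 2 have total probability at most
$$nEm\eta+JE^2m\eta+E\eta\le p_0.$$

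*Step 3: the proximal point.* Fix a query $w$ in step $t$. Let $p$ be the minimizer defining $\mathcal Mh_{j,t}(w)$, and put $x:=x_j(p)$ and $X:=1+\|x\|$.

The vector $(\kappa-1)(w-p)$ is a convex combination of subgradients at $p$ of the pieces of $h_{j,t}$. If $p\ne\theta_{j'-1}$, then
$$\nabla P_{j',l}(p)=\Big(1+\frac{c_lr_{j'}}{\|p-\theta_{j'-1}\|}\Big)(p-\theta_{j'-1})-2r_{j'}y_{j',l}.$$
Collecting terms, $p$ has a scalar coefficient of at least $\kappa$, and $z_{j,t}$ has a coefficient of absolute value at most $2r_js$. Solving for $p$ shows two things:

- $x-\xi z_{j,t}\in W(z_{j,t})$ for some $\xi$ with $|\xi|\le2s/\kappa$;
- $p\in W(z)$ for every other unseen $z$.

If $p=\theta_{j'-1}$ for some $j'\le j$, both statements hold trivially with $\xi=0$. Using (12), we obtain
$$2s|\langle z_{j,t},x\rangle|\le\frac{\|x\|}{30E}+\frac{16s^2}\kappa\le\frac X{30E},\qquad 2s|\langle z_{j',l},x_{j'}(p)\rangle|\le\frac{\|x_{j'}(p)\|}{30E},\tag{13}$$
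where the second bound is for every other unseen vector $z_{j',l}$.

*Step 4: the omitted terms are inactive at $p$.* For $l>t$, (4) and (13) give
$$P_{j,t}(p)-P_{j,l}(p)\ge r_j^2X\Big(\frac1{10E}-\frac2{30E}\Big)>0.$$
By Step 1, $\langle v_j,x\rangle\le0.2\|x\|$. Since $c_t\ge0.3$, (4) and (13) also give
$$P_{j,t}(p)\ge\tfrac12\|p-\theta_j\|^2+0.06r_j^2X.\tag{14}$$
For $j'\ge j$, (5) gives $\|p-\theta_{j'}\|\le1.016r_jX$, and therefore
$$\tfrac12\|p-\theta_{j'}\|^2\le\tfrac12\|p-\theta_j\|^2+0.012r_j^2X.\tag{15}$$
For $j'>j$, (4) at level $j'$ and (13) give
$$P_{j',l}(p)-\tfrac12\|p-\theta_{j'}\|^2\le1.44\,r_{j'}\big(r_{j'}+\|p-\theta_{j'-1}\|\big)\le0.015r_j^2X.\tag{16}$$
By (14)–(16), the term $\frac12\|p-\theta_J\|^2$ and all pieces of levels $j'>j$ are strictly smaller than $P_{j,t}(p)$.

It follows that $h=h_{j,t}$ near $p$. By Fact 3, $f_i=\mathcal Mh_{j,t}$ near $w$, so the ideal answer is the true one. ∎

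**Lemma 4 (Two consequences of privacy).** *Let $V,z^{(1)},\dots,z^{(n)}$ be independent, where $z^{(i)}$ consists of $JE$ independent $\mathcal N(0,I_d/d)$ vectors. Let $f_i$ be determined by $(V,z^{(i)})$. Let $T$ be the output of a mechanism that is either $\frac{\varepsilon^2}2$-zCDP, in which case $\delta:=0$, or $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon^2/(16Jd)$. Assume $\varepsilon\le1$.*

*Let $P$ be the law of $(V,z^{(i)},T)$. Let $\tilde P$ be its law when $T$ is instead generated with an independent copy of $z^{(i)}$. Then:*

*(i) $P(A)\le3\sqrt{\tilde P(A)}+\delta$ for every event $A$.*

*(ii) If $\Xi_1,\dots,\Xi_J$ are functions of $(V,T)$ with norm at most one, then $S:=\sum_{j,l}\langle\Xi_j,z^{(i)}_{j,l}\rangle$ satisfies $\mathbb E_PS\le2\varepsilon\sqrt{JE/d}$.*

*Proof.* Conditionally on all the vectors and the copy, the two inputs are neighbors. The privacy inequalities therefore hold between $P$ and $\tilde P$ in both directions. Under $\tilde P$ and given $(V,T)$, the variable $S$ is a centered Gaussian with variance at most $JE/d$.

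Under zCDP, $\mathbb E_{\tilde P}(dP/d\tilde P)^2\le e^{\varepsilon^2}$. Cauchy–Schwarz gives $P(A)\le(e\tilde P(A))^{1/2}$ and $\mathbb E_PS\le((e^{\varepsilon^2}-1)JE/d)^{1/2}$, which prove both parts.

Under $(\varepsilon,\delta)$-DP, part (i) is immediate. For (ii), note that $|S|\le B:=\sum_j\|\sum_lz^{(i)}_{j,l}\|$, and that $\mathbb EB^2\le J^2E$ under both laws. Hence, for $t>0$,
$$P(S>t)\le e^\varepsilon\tilde P(S>t)+\min\{\delta,J^2E/t^2\}.$$
Integrating over $t$ gives $\mathbb E_PS^+\le e^\varepsilon\mathbb E_{\tilde P}S^++2J\sqrt{\delta E}$. In the same way, $\mathbb E_{\tilde P}S^-\le e^\varepsilon\mathbb E_PS^-+2J\sqrt{\delta E}$. Since $\mathbb E_{\tilde P}S^+=\mathbb E_{\tilde P}S^-\le\sqrt{JE/(2\pi d)}$, we conclude that
$$\mathbb E_PS\le2\sinh(\varepsilon)\sqrt{\frac{JE}{2\pi d}}+4J\sqrt{\delta E}\le2\varepsilon\sqrt{\frac{JE}d}.\qquad∎$$

**Lemma 5 (A smoothly stopped tracing attack).** *Let $d\ge100$, and let $\nu_1,\dots,\nu_{K+1}$ be probability measures on the unit sphere. Define $\Pi_k$, $\Xi$ and $\omega$ by (7) and (10).*

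*(i) The terms of $\Xi$ with index greater than $k$ have total norm at most $1/\Pi_k$. In particular, $\|\Xi\|\le1$.*

*(ii) Let $v,z_1,\dots,z_N$ be independent $\mathcal N(0,I_d/d)$ vectors, let $s>0$, and put $y_l:=v+sz_l$. Suppose that the measures are determined by $(y_l)_l$ and by randomness independent of $(v,z_1,\dots,z_N)$. Then*
$$\mathbb E\Big\langle\Xi(v),\sum_lz_l\Big\rangle\ge s\Big(0.03\,\mathbb E\omega(v)-(K+1)e^{-d/2000}\Big).$$

*Proof.* Put $b:=d/100$ and $\varpi_k:=a_k/\Pi_k=1/\Pi_{k-1}-1/\Pi_k$, so that $\sum_k\varpi_k=\omega$. The measures are supported on unit vectors, so $\|\nabla a_k\|\le ba_k$ and $\operatorname{div}\nabla a_k=b^2a_k$. The $k$th term of $\Xi$ has norm at most $\varpi_k$, and (i) follows by telescoping.

For (ii), we first bound the divergence of $\Xi$ with the measures held fixed:
$$\operatorname{div}\Xi\le b\sum_k\varpi_k+b\sum_{k'}\frac{a_{k'}}{1+a_{k'}}\sum_{k\ge k'}\varpi_k\le b\omega+b\sum_{k'}\frac{a_{k'}}{(1+a_{k'})\Pi_{k'-1}}=2b\omega.\tag{17}$$
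The same computation bounds every first partial derivative of $\Xi$ by $2b$.

Next, the inequality $te^{bt}\ge-1/b$ holds for all real $t$. Applying it at $t-0.05$ gives
$$te^{b(t-0.1)}\ge0.05e^{b(t-0.1)}-e^{-0.05b}/b.$$
Take $t=\langle u,v\rangle$, integrate against $\nu_k$, divide by $\Pi_k\ge1$, and sum over $k$. As $b\ge1$, we get
$$\langle\Xi(v),v\rangle\ge0.05\,\omega(v)-(K+1)e^{-d/2000}.\tag{18}$$

The gradient in $v$ of the logarithm of the joint density of $(v,y_1,\dots,y_N)$ is $-dv+\frac ds\sum_lz_l$. Fix $(y_l)_l$ and the independent randomness, which fixes the measures, and integrate by parts in $v$. This is valid because $\Xi$ and its first derivatives are bounded. It gives
$$\frac1s\,\mathbb E\Big\langle\Xi(v),\sum_lz_l\Big\rangle=\mathbb E\Big[\langle\Xi(v),v\rangle-\frac1d\operatorname{div}\Xi(v)\Big].$$
Inserting (17) and (18), with $2b/d=0.02$, proves (ii). ∎

**Fact 1 ([BS16]).** Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$ sensitivity $S$ is $\frac{S^2}{2\sigma^2}$-zCDP, and zCDP parameters add under adaptive composition. An $\frac{\varepsilon^2}2$-zCDP mechanism is $\big(\frac{\varepsilon^2}2+\varepsilon\sqrt{2\log(1/\delta)},\delta\big)$-DP for every $\delta\in(0,1)$. Its output laws on inputs that differ in $n$ entries have KL divergence at most $n^2\varepsilon^2/2$.

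**Fact 2 (Gaussian concentration; see [BLM13]).** If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then for $t>0$,
$$\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\ell^2/2}\qquad\text{and}\qquad\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2\ell^2)}.$$
If $v\sim\mathcal N(0,I_d/d)$ and $0<t<1$, then $\mathbb P(|\|v\|^2-1|>t)\le2e^{-dt^2/8}$.

**Fact 3 (Moreau envelope).** Let $h:\mathbb R^d\to\mathbb R$ be 1-strongly convex and let $\kappa>1$. Then $\mathcal Mh$ is $L$-smooth and $(L/\kappa)$-strongly convex, and it has the same minimizer as $h$. If a convex function $\tilde h$ agrees with $h$ near the minimizer $p$ defining $\mathcal Mh(w)$, then $\mathcal M\tilde h=\mathcal Mh$ near $w$.

*Proof.* The conjugate of the unscaled envelope is $h^*+\|\cdot\|^2/(2(\kappa-1))$. It is $\frac1{\kappa-1}$-strongly convex and $\frac\kappa{\kappa-1}$-smooth, which gives the two constants by duality. Minimizing jointly over $(w,p)$ shows that the minimizers agree. The last claim holds because $p$ depends continuously on $w$, and a local minimizer of a convex function is a global one. ∎
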